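# Minimax-Optimal Topological Periodicity Test via a Linear Reach Bound for Time-Delay Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A loop in the time-delay embedding of a signal is a standard signature of periodicity, and Park, An, Kim and Kim turned this signature into a hypothesis test, TopPT. Their guarantee is asymptotic. It requires measurement errors of order at most $\epsilon^2$, where $\epsilon$ is the separation of the phase trajectory $(f,f')$. We determine the minimax rate of their testing problem and attain it with a topological test. First, we prove that the reach of the embedding is at least of order $\epsilon$, which is sharp, and that this bound survives smoothing at a fixed bandwidth. Second, we show that every regular periodic signal produces a persistent loop, with no separation assumption. Finally, for $N$ equally spaced observations with sub-Gaussian noise of level $\sigma$ and arbitrary errors of size $\eta$, we bound both error probabilities by $\alpha$ in finite samples whenever
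$$\epsilon\gtrsim \sigma\sqrt{\log(1/\alpha)/N}+\eta+N^{-3}.$$
No test can improve any of the three terms by more than a constant factor. The results hold for both the Čech and the Vietoris–Rips filtration.

## 1 Introduction

Deciding whether a noisy time series repeats itself is a basic problem of signal analysis. When the signal is known to be periodic, its period can be estimated at the parametric rate even if the waveform is unknown [1, 6]. Testing is a different problem, because a non-periodic signal may follow a periodic one closely and depart from it in infinitely many ways.

Topological Data Analysis approaches the question through the shape of a delay embedding. Perea and Harer [12] analyzed sliding-window persistence by Fourier approximation, with windows matched to the period. Emrani et al. [3] studied the loops of sinusoidal models, and Navarrete and Viswanath [9] proved qualitative embedding theorems for generic periodic signals.

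The closest work to ours is that of Park et al. [11], which to our knowledge has the best existing guarantee for the hypotheses considered here. They assume that the phase trajectory stays at distance $\epsilon$ from itself, apart from nearby times and exact periods. They prove a reach bound of order $\epsilon^2$ and combine it with the subsampling method of Fasy et al. [4]. For $n$ points and subsamples of size $b$, their Theorem 6.2 bounds each error probability by
$$\alpha+O\big((b/n)^{1/4}\big)+P(\text{four times the confidence radius is at least the reach bound}).$$

This leaves three difficulties. With errors of size $\eta$ on a grid of mesh $\Delta$, the bound is informative only if $\epsilon\gtrsim\sqrt\eta+\Delta$, so more data cannot compensate for noise. The alternative excludes every waveform with more than one peak per period. And the smallest separation that can be detected is unknown.

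**Our contributions**

First, we prove a reach bound of the optimal order $\epsilon$ (Theorem 4.2). Embedding dimension 96 suffices, whereas [11] needs a dimension of order $1/\epsilon$. The bound still holds after the signal is averaged over a window whose length does not depend on $\epsilon$.

Second, we remove the separation assumption from the alternative (Theorem 4.3). The embedded curve of a periodic signal may intersect itself, but it always carries a loop with an explicit lifetime.

Third, we construct a test with finite-sample error control under noise that is unbounded, possibly dependent, and does not vanish (Theorem 6.3). We prove a matching lower bound for all tests (Theorem 6.4). At a fixed noise level the minimax separation is $N^{-1/2}$, although the hypotheses are defined through $f'$, whose uniform estimation rate at this smoothness is only $(\log N/N)^{2/7}$ [13].

| | Park et al. [11] | This paper |
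|---|---|---|
| Normalized reach bound | order $\epsilon^2$ | order $\epsilon$, optimal |
| Bounded errors | $\epsilon\gtrsim\sqrt\eta$ | $\epsilon\gtrsim\eta$, optimal |
| Grid mesh | $\epsilon\gtrsim\Delta$ | $\epsilon\gtrsim\Delta^3$, optimal |
| Random noise | no gain from averaging | $\epsilon\gtrsim\sigma\sqrt{\Delta\log(1/\alpha)}$, optimal |
| Alternative | separated regular periodic signals | all regular periodic signals |
| Filtration | Čech | Čech and Vietoris–Rips |

All proofs are in the appendices.

## 2 Preliminaries

This section fixes the embedding and recalls two geometric tools.

### 2.1 Time-delay Embedding

Let $\mathbb T=[0,T]$ and $J=[0,T+w]$, with $T,w>0$. Write $SW_{m,\tau}F(t)=(F(t),F(t+\tau),\dots,F(t+m\tau))$. For $f:J\to\mathbb R$ and a bandwidth $h\ge0$ with $m\tau+2h\le w$, define
$$F(t)=\int_0^1\!\!\int_0^1 f(t+hu+hu')\,du\,du',\qquad \Gamma(t)=\frac{SW_{m,\tau}F(t)}{\sqrt{m+1}},\qquad M=\Gamma(\mathbb T).\tag{1}$$
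For $h=0$, the set $M$ is the support studied in [11], divided by $\sqrt{m+1}$. Unmarked norms are Euclidean.

### 2.2 Persistent Homology and Reach

For a compact set $X\subset\mathbb R^{m+1}$, let $K(X,\rho)$ denote either of the following complexes.

- The Čech complex consists of the finite subsets of $X$ contained in a closed Euclidean ball of radius $\rho$.
- The Vietoris–Rips complex consists of the finite subsets of diameter at most $2\rho$.

Every result below holds for both choices. We write $\mathrm H_1(X,\rho)$ for the first homology of $K(X,\rho)$ with rational coefficients. Remark B.2 treats finite fields.

For finite $X$, the diagram $\mathcal P(X)$ has a point $(x,y)$ for each bar $[x,y)$ in degree one. The map $\mathrm H_1(X,\rho)\to\mathrm H_1(X,\rho')$ is nonzero exactly when some bar has $x\le\rho\le\rho'<y$.

**Lemma 2.1** (Interleaving [2]). *If the Hausdorff distance satisfies $d_H(X,Y)\le u$, there are maps $\mathrm H_1(X,\rho)\to\mathrm H_1(Y,\rho+u)$ and $\mathrm H_1(Y,\rho)\to\mathrm H_1(X,\rho+u)$ for all $\rho\geq0$. They commute with the maps induced by inclusion, and their composites are induced by inclusion.*

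Indeed, nearest-point maps are simplicial at these scales, and their composites are contiguous to inclusions.

The reach of a closed set $M$ is the supremum of all $\rho$ such that every point within distance $\rho$ of $M$ has a unique nearest point in $M$. Let $\operatorname{Tan}(M,x)$ be the tangent cone at $x$.

**Theorem 2.2** ([5], Theorems 4.8 and 4.18). *The nearest-point projection is continuous on $\{x:\operatorname{dist}(x,M)<\operatorname{reach}(M)\}$. Moreover, $\operatorname{reach}(M)\ge a$ if and only if*
$$\operatorname{dist}\big(y-x,\operatorname{Tan}(M,x)\big)\le\frac{\|y-x\|^2}{2a}\qquad\text{for all }x,y\in M.$$

## 3 Assumptions and Statistical Models

Fix $0<\delta\le L$, and put
$$\ell=\delta/L\le1,\qquad \kappa=\delta\ell/16.$$
As in [11], the window must not be too short: we assume $w\ge\ell/2$. We also keep their regularity condition.

**Assumption 3.1** (Regularity). The signal $f$ is $C^2$ on $J$, $f''$ is $L$-Lipschitz, and $\delta\le\max\{|f'(t)|,|f''(t)|\}\le L$ for all $t\in J$.

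We call such a signal *regular*. A regular signal of period $\Xi\le T$ is identified with its periodic extension, which satisfies the same bounds on $\mathbb R$.

Let $\Phi_f=(f,f')$. In [11], $f$ is *$(d,\epsilon)$-non-periodic* if $\|\Phi_f(s)-\Phi_f(t)\|_\infty\ge\epsilon$ for all $s,t\in J$ with $|s-t|\ge d$. It is *$(\Xi,d,\epsilon)$-periodic* if it has period $\Xi$ and the same inequality holds whenever $\operatorname{dist}(s-t,\Xi\mathbb Z)\ge d$. We use a weaker condition that does not involve $d$.

**Definition 3.2.** Let $0<\epsilon\le\kappa$. The signal $f$ has *return gap $\epsilon$* if, for all distinct $s,t\in J$,
$$f(s)=f(t)\ \text{ and }\ |f'(s)|\ge\kappa\quad\Longrightarrow\quad|f'(s)-f'(t)|\ge\epsilon.$$
A signal of period $\Xi$ has *return gap $\epsilon$ modulo $\Xi$* if this holds for all $s,t\in\mathbb R$ with $s-t\notin\Xi\mathbb Z$.

**Lemma 3.3.** *Let $f$ be regular, $d\le\ell$ and $\epsilon\le\kappa$. If $f$ is $(d,\epsilon)$-non-periodic, it has return gap $\epsilon$. If it is $(\Xi,d,\epsilon)$-periodic, it has return gap $\epsilon$ modulo $\Xi$.*

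**Definition 3.4.** The parameters $(m,\tau,h)$ are *admissible* if
$$0<\tau\le\ell/192,\qquad 0\le h\le\ell/384,\qquad \ell/2\le W:=m\tau+2h\le w.$$

For example, $(95,\ell/192,\ell/384)$ is admissible.

These conditions contain the setting of [11]. That paper assumes $d<2^{-15}\pi\ell^4$, $m\tau>\ell/2$ and $\tau<\epsilon/(16L)$. Since $\Phi_f$ is $L$-Lipschitz, its separation condition forces
$$\epsilon\le Ld<2^{-15}\pi\ell^4L.\tag{2}$$
Hence $d\le\ell$, $\epsilon\le\kappa$, and $(m,\tau,0)$ is admissible.

**Assumption 3.5** (Observations). At fixed times $s_0,\dots,s_N\in J$ we observe
$$Y_i=f(s_i)+\xi_i+e_i.$$
Every interval $[u,u+\Delta)\subset J$ contains some $s_i$, where $\Delta\le|J|/25$. The errors $e_i$ are arbitrary subject to $|e_i|\le\eta$, and may depend on $f$ and $\xi$. The noise satisfies
$$\mathbb E\exp\Big(\sum_ic_i\xi_i\Big)\le\exp\Big(\frac{\sigma^2}2\sum_ic_i^2\Big)\qquad\text{for all }c\in\mathbb R^{N+1}.$$

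This covers independent centered sub-Gaussian noise, and centered Gaussian noise whose covariance has operator norm at most $\sigma^2$. The bounded-error model of [11] is the case $\sigma=0$.

## 4 Topology of Periodic and Non-Periodic Signals

Throughout this section $f$ is regular and $(m,\tau,h)$ is admissible. Put
$$v=\frac{\kappa}{20},\qquad a_0=2^{-17}\ell^3\epsilon,\qquad a_1=\frac{\delta\ell^2}{2400}\sqrt{\frac{\ell}{W}}.$$
The main estimate is a lower bound on chords of $\Gamma$.

**Proposition 4.1.** *Let $s,s+\theta\in\mathbb T$.*

*(a) If $|\theta|\le\ell/12$, then $\|\Gamma(s+\theta)-\Gamma(s)\|\ge v|\theta|$.*

*(b) If $|\theta|>\ell/12$ and $f$ has return gap $\epsilon$, then $\|\Gamma(s+\theta)-\Gamma(s)\|>2a_0$.*

*If $f$ has period $\Xi\le T$ and return gap $\epsilon$ modulo $\Xi$, the same bounds hold for all $s\in\mathbb R$ and $|\theta|\le\Xi/2$.*

The proof uses the non-crossing principle for planar trajectories that is familiar from Poincaré–Bendixson theory. When the signal passes twice through a range of values, one passage is faster *throughout*. The time lag between the passages therefore drifts monotonically, at speed at least $\epsilon/L$. As a result, $f(\cdot+\theta)-f$ keeps one sign and has size at least of order $\epsilon$ on an interval whose length does not depend on $\epsilon$. Averaging cannot erase such a difference.

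**Theorem 4.2.** *If $f$ has return gap $\epsilon$, then $M$ is an embedded arc, $\operatorname{reach}(M)\ge a_0$, and*
$$\mathrm H_1(M,\rho)=0\qquad\text{for }0\le\rho<a_0.$$
*If $f$ has period $\Xi\le T$ and return gap $\epsilon$ modulo $\Xi$, then $M$ is an embedded circle with $\operatorname{reach}(M)\ge a_0$.*

After normalization, the radius in Theorems 4.1 and 4.3 of [11] is at most $\epsilon^2/(512L)$. The radius $a_0$ is larger by a factor of at least $\ell^3L/(256\epsilon)$. By (2), this factor exceeds 32 whenever their assumptions hold. Theorem 6.4(b) shows that the order $\epsilon$ is optimal. General results on both complexes for sets of positive reach appear in [8]. For curves we give a short direct argument.

For periodic signals, a persistent loop exists without any gap.

**Theorem 4.3.** *If $f$ has period $\Xi\le T$, then $\mathrm H_1(M,\rho)\to\mathrm H_1(M,\rho')$ is nonzero for all $0<\rho\le\rho'<a_1$.*

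This covers waveforms such as $\sin t+\sin2t$, which are outside the alternative of [11] by Remark B.2.

## 5 Finite-Sample Confidence Bound

Section 4 applies directly to the smoothed signal $F$. We can therefore estimate $F$ at a fixed bandwidth, and the difference $F-f$ never enters the confidence radius.

**Algorithm 1** (Smoothed delay cloud).

*Input:* the data, admissible $(m,\tau,h)$ with $h>0$, and a radius $r>0$.

1. Divide $J$ into $\lfloor|J|/(5\Delta)\rfloor$ equal cells. In each cell take the earliest design point in the first, the third and the last fifth. Let $\hat f$ on that cell be the quadratic through these three observations.
2. Define $\hat F$ and $\hat\Gamma$ by (1), with $\hat f$ in place of $f$.
3. Choose a finite set $\mathcal A\subset\mathbb T$ such that every point of $\mathbb T$ is at distance less than $r/(2L)$ from $\mathcal A$.

*Output:* $\hat X=\hat\Gamma(\mathcal A)$.

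For $\alpha\in(0,1)$, let
$$r_\alpha=140\,\sigma\sqrt{\frac\Delta h\log\frac{2|J|}{h\alpha}}+34\,\eta+72\,L\Delta^3.$$

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.5 hold, and fix $0<h\le\ell/384$. There is an event $E_\alpha$ of probability at least $1-\alpha$ on which*
$$d_H(\hat X,M)<r$$
*simultaneously for all admissible $(m,\tau,h)$ with this $h$, all $r\ge r_\alpha$, and all choices of $\mathcal A$ in Algorithm 1.*

## 6 Optimal Topological Periodicity Test

Among regular signals, and for $0<\epsilon\le\kappa$, we test
$$\mathcal H_0(\epsilon):\ f\text{ has return gap }\epsilon,\qquad\qquad \mathcal H_1:\ f\text{ has a period }\Xi\le T.$$
By Section 3, these hypotheses contain those of [11]. We keep the rejection region of that paper, and change the cloud and the radius.

**Definition 6.1** ([11]). For a finite cloud $X$, set $\psi(X,r)=1$ if $\mathcal P(X)$ contains a point $(x,y)$ with $x\le r$ and $y-x>2r$. Otherwise set $\psi(X,r)=0$.

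**Proposition 6.2.** *Let $(m,\tau,h)$ be admissible, and let $X$ be finite with $d_H(X,M)<r$. Under $\mathcal H_0(\epsilon)$, if $2r<a_0$ then $\psi(X,r)=0$. Under $\mathcal H_1$, if $4r<a_1$ then $\psi(X,r)=1$.*

Define
$$\epsilon_*=\sigma\sqrt{\Delta\log(1/\alpha)}+\eta+\Delta^3.$$

**Theorem 6.3** (Testing error bound). *Suppose Assumption 3.5 holds, and let $\hat X$ be the output of Algorithm 1 with $r\ge r_\alpha$. Then*
$$\sup_{f\in\mathcal H_0(\epsilon)}P_f\big(\psi(\hat X,r)=1\big)\le\alpha\quad\text{if }2r<a_0,$$
$$\sup_{f\in\mathcal H_1}P_f\big(\psi(\hat X,r)=0\big)\le\alpha\quad\text{if }4r<a_1.$$
*In particular, take $(m,\tau,h)=(95,\ell/192,\ell/384)$, $r=r_\alpha$ and $\alpha<1/16$. There is $C=C(\delta,L,T,w)$ such that both error probabilities are at most $\alpha$ whenever*
$$C\epsilon_*\le\epsilon\le\kappa.$$

Solving for $\alpha$ shows that, once $\epsilon\ge2C(\eta+\Delta^3)$, both errors can be made exponentially small in $\epsilon^2/(\sigma^2\Delta)$.

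### 6.1 Minimax lower bound

A lower bound needs a nonempty alternative. We assume that some sinusoid $A\sin(\omega_*t)$ belongs to it strictly:
$$2\pi/\omega_*<T,\qquad A\max\{\omega_*,\omega_*^3\}<L,\qquad A\omega_*^2/\sqrt{1+\omega_*^2}>\delta.\tag{3}$$
This holds, for example, if $T>2\pi$ and $L>\sqrt2\,\delta$. For any $T$, it holds when $\delta/L$ is small enough.

**Theorem 6.4** (Optimality). *Assume (3). There are $c,C',N_0>0$, depending only on $(\delta,L,T,w)$, such that the following hold for every $0<d\le\ell$.*

*(a) Let $N\ge N_0$, $\Delta=|J|/N$, $s_i=i\Delta$ and $\alpha<1/16$. Let the $\xi_i$ be independent $\mathcal N(0,\sigma^2)$. If $0<\epsilon\le c\min\{d,\epsilon_*\}$, then every test errs with probability greater than $\alpha$ for some errors $|e_i|\le\eta$ and some regular signal that is either $(d,\epsilon)$-non-periodic or $(\Xi,d,\epsilon)$-periodic with $\Xi\le T$.*

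*(b) If $0<\epsilon\le cd$, some regular $(d,\epsilon)$-non-periodic signal has $\operatorname{reach}(M)\le C'\epsilon$ for all admissible $(m,\tau,h)$.*

A restriction $\epsilon\lesssim d$ is unavoidable, since the separated classes are empty when $d$ is small and $\epsilon>Ld$. The lower bound uses the smaller classes of [11], and the upper bound uses the larger classes above. Hence, as $\epsilon_*\to0$, the minimax separation is of order $\epsilon_*$ for both problems.

### 6.2 Parameter searches and exact observations

The event $E_\alpha$ does not depend on $(m,\tau)$. Within the admissible range, this gives the guarantee for data-dependent parameter selection that was left open in [11].

**Corollary 6.5.** *Fix $h$. Theorem 6.3 remains valid, with no multiplicity correction, if $(m,\tau,r)$ is chosen from the data among values satisfying its conditions. It also remains valid for the test that rejects when at least one member of a nonempty family of such values rejects.*

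Consistency does not require knowledge of $\delta$, $L$, $\sigma$, $\epsilon$ or the period.

**Corollary 6.6.** *Let $\eta=0$, fix $\sigma$, and let $\Delta\to0$. Put $k=\log(1/\Delta)$. Use $h=\tau=1/k$, $m=\lfloor wk\rfloor-2$, $r=k\sqrt\Delta$, and a grid $\mathcal A$ of mesh at most $r^2$. Let $f$ be regular for some $\delta,L$. The rejection probability tends to $0$ if $\Phi_f$ is injective on $J$, and to $1$ if $f$ has a period $\Xi\le T$.*

Finally, we treat the exact-observation model of [11].

**Corollary 6.7.** *Let $(m,\tau,0)$ be admissible. Let $X=\{\Gamma(t_1),\dots,\Gamma(t_n)\}$, where the $t_j$ are i.i.d. with density at least $q_{\min}$ on $\mathbb T$. If $0<r<\min\{a_0/2,a_1/4,LT\}$, both error probabilities of $\psi(X,r)$ are at most*
$$\frac{2LT}{r}\exp\Big(-\frac{nq_{\min}r}{2L}\Big).$$

## 7 Concluding Remarks

We determined the minimax separation rate for the periodicity testing problem of [11], and showed that persistent homology of a smoothed delay embedding attains it. The rate is parametric because separation in the phase plane forces a low-frequency difference between successive passages of the signal.

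Our numerical constants are large and have not been optimized, and we report no experiments. Practical use would call for a tighter calibration of the radius. The optimal dependence on $\delta/L$ and on the record length remains open. So does the case of vector-valued signals, where the planar argument is unavailable.

## A Proofs for Section 3

**Claim A.1.** *Let $f$ be regular.*

*(a) If $f'(c)=0$, then $f'$ is strictly monotone on the part of the domain within distance less than $\ell$ of $c$. In particular, zeros of $f'$ are at least $\ell$ apart.*

*(b) Every closed interval of length $\ell/2$ in the domain contains a closed interval of length $\ell/6$ on which $|f'|\ge\kappa$.*

*Proof.* (a) We have $|f''(c)|\ge\delta$, so $|f''(u)|\ge\delta-L|u-c|>0$ when $|u-c|<\ell$.

(b) Let $c$ be the midpoint. If $|f'(c)|\ge\delta$, then $|f'|\ge3\delta/4\ge\kappa$ on the whole interval. Otherwise $|f''(c)|\ge\delta$, so $f''$ has constant sign and $|f''|\ge3\delta/4$ on the interval. On one side of $c$ we then have $|f'(u)|\ge\frac34\delta|u-c|$. This is at least $\kappa$ for $\ell/12\le|u-c|\le\ell/4$. ∎

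*Proof of Lemma 3.3.* Let $s,t$ be as in Definition 3.2, with $f(s)=f(t)$ and $|f'(s)|\ge\kappa$. In the periodic case, translate $t$ by a multiple of $\Xi$ so that $|s-t|=\operatorname{dist}(s-t,\Xi\mathbb Z)$.

If $|s-t|\ge d$, separation gives $|f'(s)-f'(t)|\ge\epsilon$. If $0<|s-t|<d\le\ell$, Rolle's theorem gives a zero of $f'$ strictly between $s$ and $t$. By Claim A.1(a), $f'(s)$ and $f'(t)$ are nonzero and of opposite signs. Thus $|f'(s)-f'(t)|\ge\kappa\ge\epsilon$. ∎

## B Proofs for Section 4

Fix $s$ and $\theta\neq0$ as in Proposition 4.1, and set $g(u)=f(u+\theta)-f(u)$. Let
$$G=\kappa|\theta|\ \text{ in case (a)},\qquad G=\ell^3\epsilon/3072\ \text{ in case (b)}.$$

**Claim B.1.** *Every closed interval $B\subset[s,s+W]$ of length $\ell/2$ contains a closed interval of length $\ell/96$ on which $g$ has constant sign and $|g|\ge G$.*

*Proof.* Both $B$ and $B+\theta$ lie in the domain of $f$. Take $S\subset B$ of length $\ell/6$ from Claim A.1(b). Replacing $f$ by $-f$ if necessary, assume $f'\ge\kappa$ on $S$.

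In case (a), one of the two halves $I$ of $S$ satisfies $I+\theta\subset S$. On $I$, the function $g$ has the sign of $\theta$ and $|g|\ge\kappa|\theta|$.

Consider case (b). By Claim A.1(a), $S+\theta$ contains at most one zero of $f'$. Hence there is a half $I=[p,q]$ of $S$, of length $\ell/12$, such that $f$ is monotone on $I+\theta$. The set
$$U=\{u\in I: f(p)\le f(u+\theta)\le f(q)\}$$
is then a closed interval, possibly empty or a single point.

The set $I\setminus U$ has at most two components. By continuity, on each component one of the following holds throughout:

- $f(u+\theta)>f(q)$, so that $g(u)>\kappa(q-u)$;
- $f(u+\theta)<f(p)$, so that $g(u)<-\kappa(u-p)$.

Suppose $U$ has positive length. Define the time lag
$$\varphi(u)=(f|_I)^{-1}\big(f(u+\theta)\big)-u,\qquad u\in U.$$
This function is $C^1$ and satisfies $f(u+\varphi(u))=f(u+\theta)$. Differentiation gives
$$f'(u+\varphi(u))\,\varphi'(u)=f'(u+\theta)-f'(u+\varphi(u)).\tag{4}$$
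Since $|\varphi(u)|\le\ell/12<|\theta|$, we have $0<|\theta-\varphi(u)|<2|\theta|$. So the times $u+\varphi(u)$ and $u+\theta$ are distinct. In the periodic case they are distinct modulo $\Xi$, because $2|\theta|\le\Xi$.

We also have $f'(u+\varphi(u))\ge\kappa$. The return gap therefore applies to these two times, and (4) yields
$$|\varphi'|\ge\epsilon/L\quad\text{on }U.$$
Thus $\varphi$ is strictly monotone. Cut $U$ at the zero of $\varphi$, if there is one. On each resulting piece $P$ we have $|\varphi(u)|\ge(\epsilon/L)\operatorname{dist}(u,\partial P)$. Moreover, $g(u)=f(u+\varphi(u))-f(u)$ has the sign of $\varphi(u)$, and $|g(u)|\ge\kappa|\varphi(u)|$.

Since $\epsilon\le L$, we have divided $I$, up to endpoints, into at most four intervals $P$. Inside each of them $g$ has constant sign and
$$|g(u)|\ge\frac{\kappa\epsilon}{L}\operatorname{dist}(u,\partial P).$$
One of these intervals has length at least $\ell/48$. Its middle half has length at least $\ell/96$, and there $|g|\ge(\kappa\epsilon/L)(\ell/192)=G$. ∎

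*Proof of Proposition 4.1.* We count coordinates block by block, as in [11]. The interval $[s,s+W]$ contains $\lfloor2W/\ell\rfloor\ge m\tau/\ell$ blocks of length $\ell/2$ with disjoint interiors. In each block take an interval $[p,p+\ell/96]$ from Claim B.1.

For $u\in[p,p+\ell/192)$, the range of averaging $[u,u+2h]$ lies in that interval. Since $g$ has constant sign there,
$$|F(u+\theta)-F(u)|\ge G.$$
The interval $[p,p+\ell/192)$ contains at least $\lfloor\ell/(192\tau)\rfloor\ge\ell/(384\tau)$ points $u=s+j\tau$ with $j\in\mathbb Z$. Each has $0\le j\le m$, because $u\ge s$ and $u+2h\le s+W$. Different blocks give different indices.

In total we obtain at least $m/384$ indices. Admissibility gives $m\ge95$, so $m/384\ge(m+1)/400$. Hence
$$\|\Gamma(s+\theta)-\Gamma(s)\|\ge G/20.$$
The right side is $v|\theta|$ in case (a), and $\ell^3\epsilon/61440>2a_0$ in case (b). ∎

*Proof of Theorem 4.2.* By Proposition 4.1, $\Gamma$ is injective on $\mathbb T$, or on $\mathbb R/\Xi\mathbb Z$ in the periodic case. So $M$ is an embedded arc or circle. Letting $\theta\to0$ gives $\|\Gamma'\|\ge v$. Regularity gives $\|\Gamma'\|,\|\Gamma''\|\le L$. Since $\epsilon\le\kappa$,
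$$2a_0L\le2^{-20}\delta^2\ell^3\le v^2.\tag{5}$$

*Reach.* We apply Theorem 2.2. Let $x=\Gamma(s)$ and $y=\Gamma(s+\theta)$, with $|\theta|\le\Xi/2$ in the periodic case. If $\|y-x\|\ge2a_0$, the required inequality holds because $0\in\operatorname{Tan}(M,x)$.

Otherwise Proposition 4.1 gives $v|\theta|\le\|y-x\|$. The vector $\theta\Gamma'(s)$ belongs to $\operatorname{Tan}(M,x)$, also when $x$ is an endpoint. By Taylor's formula and (5),
$$\|y-x-\theta\Gamma'(s)\|\le\frac{L\theta^2}{2}\le\frac{L\|y-x\|^2}{2v^2}\le\frac{\|y-x\|^2}{2a_0}.$$

*Homology of the arc.* Let $\rho<a_0$, and let $x=\Gamma(s)$ and $y=\Gamma(t)$, with $s<t$, span an edge of $K(M,\rho)$. Then $\|y-x\|<2a_0$. By Proposition 4.1 and (5), $L(t-s)\le2a_0L/v\le v$. For $u,u'\in[s,t]$ it follows that
$$\langle\Gamma'(u),\Gamma'(u')\rangle\ge\|\Gamma'(u)\|\big(\|\Gamma'(u)\|-L(t-s)\big)\ge0.$$
Integrating gives $\langle\Gamma(u)-x,\,y-\Gamma(u)\rangle\ge0$ for every $u\in[s,t]$. Thus $\Gamma([s,t])$ lies in the closed ball with diameter $[x,y]$, whose radius is at most $\rho$. Every finite subset of $\Gamma([s,t])$ is therefore a simplex of either complex.

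Now take a 1-cycle with vertices $\Gamma(t_1),\dots,\Gamma(t_n)$, where $t_1<\dots<t_n$. Each of its edges differs by a boundary from the path through the intermediate vertices. So the cycle is homologous to a cycle supported on the edges $[\Gamma(t_i),\Gamma(t_{i+1})]$. These edges form a subgraph of a path, so that cycle is zero. ∎

*Proof of Theorem 4.3.* We map the complex to the punctured plane by finite differences. The relation between delay coordinates and derivative coordinates goes back to [10].

*Step 1: a winding number.* The closed curve $z(t)=(f'(t),f''(t))$, $t\in[0,\Xi]$, satisfies $\|z\|_\infty\ge\delta$. It meets the positive vertical half-axis exactly at the local minima of $f$. At each such time its first coordinate is strictly increasing, so every crossing is clockwise. Its winding number about the origin is therefore $-\nu$, where $\nu$ is the number of local minima in one period. By Claim A.1(a), $1\le\nu\le T/\ell$.

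*Step 2: a linear map.* Let $k=\lfloor\ell/(8\tau)\rfloor$ and $\lambda=k\tau$. Admissibility gives
$$\ell/9\le\lambda\le\ell/8,\qquad 3k\le m,\qquad 3\lambda+2h\le\ell/2.$$
For $x=(x_0,\dots,x_m)$ and $i=0,1,2$, define
$$B_i(x)=\frac{\sqrt{m+1}}k\sum_{j=ik}^{(i+1)k-1}x_j,\qquad \Pi=\Big(\frac{B_1-B_0}{\lambda},\ \frac{B_2-2B_1+B_0}{\lambda^2}\Big).$$
The functionals $B_i$ are orthogonal. Each has squared norm $(m+1)/k=(m+1)\tau/\lambda\le\frac{97}{96}\cdot\frac{9W}{\ell}$. Consequently
$$\|\Pi x\|_\infty\le\frac{\sqrt{6(m+1)/k}}{\lambda^2}\|x\|\le\frac{600}{\ell^2}\sqrt{\frac W\ell}\,\|x\|=\frac{\delta}{4a_1}\|x\|.\tag{6}$$

We have $B_i(\Gamma(t))=\bar F(t+i\lambda)$, where $\bar F(t)=k^{-1}\sum_{j=0}^{k-1}F(t+j\tau)$. Hence the two coordinates of $\Pi\Gamma(t)$ are averages of $f'$ and of $f''$ against probability measures on $[t,t+\ell/2]$. Both functions are $L$-Lipschitz, so
$$\|\Pi\Gamma(t)-z(t)\|_\infty\le\delta/2.$$
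It follows that $\|\Pi x\|_\infty\ge\delta/2$ on $M$. The straight-line homotopy to $z$ avoids the origin, so $\Pi\circ\Gamma$ has winding number $-\nu$.

*Step 3: a surviving cycle.* A simplex of $K(M,\rho')$ has diameter less than $2a_1$. By (6), the convex hull of its image under $\Pi$ has $\|\cdot\|_\infty$-diameter less than $\delta/2$, and so avoids the origin. Thus $\Pi$ extends affinely to a continuous map $|K(M,\rho')|\to\mathbb R^2\setminus\{0\}$.

Take a partition $0=t_0<\dots<t_n=\Xi$ of mesh at most $\rho/L$. The points $\Gamma(t_i)$ form a closed edge path in $K(M,\rho)$. On $[t_i,t_{i+1}]$, both the image of this path and $\Pi\circ\Gamma$ stay in the open square of half-width $\delta/2$ centered at $\Pi\Gamma(t_i)$. This square is convex and avoids the origin. The image of the path therefore has winding number $-\nu\neq0$, so the class of the path in $\mathrm H_1(M,\rho')$ is nonzero. ∎

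**Remark B.2.** The coefficient field is used only in the last sentence above. All results therefore hold over any field in which $\nu\ne0$, in particular in any characteristic greater than $T/\ell$.

For a regular $(\Xi,d,\epsilon)$-periodic signal with $d\le\ell$, separation and the Rolle argument in the proof of Lemma 3.3 show that $\Phi_f$ is a simple closed curve. Its tangent is $z$. The tangent of a simple closed regular $C^1$ plane curve has winding number $\pm1$ [7], so $\nu=1$. Such signals thus have a single peak per period, and every field works for them.

## C Proof of Theorem 5.1

Since $|J|\ge25\Delta$, the cells have a common length $D\in[5\Delta,6\Delta]$. Each half-open fifth of a cell thus contains a design point.

Rescale a cell to $[0,1]$. Its three nodes lie in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$. On the cell, the Lagrange basis polynomials satisfy
$$|l_1|,|l_3|\le\frac{3/5}{(1/5)(3/5)}=5,\qquad|l_2|\le\frac{1/4}{(1/5)^2}=\frac{25}4.$$
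Hence $\sum_j|l_j|\le17$ and $\sum_j\|l_j\|_\infty^2\le100$. Since $f''$ is $L$-Lipschitz, third divided differences of $f$ are at most $L/6$ in absolute value. The error of quadratic interpolation is therefore at most $LD^3/6\le36L\Delta^3$.

Let $\hat\xi$ be the piecewise quadratic interpolant of the noise values $\xi_i$. Define
$$Z_1(u)=\frac1h\int_u^{u+h}\hat\xi,\qquad Z(t)=\frac1h\int_t^{t+h}Z_1.$$
By linearity,
$$|\hat F(t)-F(t)|\le|Z(t)|+17\eta+36L\Delta^3,\qquad0\le t\le|J|-2h.\tag{7}$$

For fixed $u$ we can write $Z_1(u)=\sum_ic_i\xi_i$ with deterministic coefficients. Each node belongs to one cell $Q$, so
$$\sum_ic_i^2\le\frac{100}{h^2}\sum_Q|Q\cap[u,u+h]|^2\le\frac{100D}h\le\frac{600\Delta}h.$$
If $\sigma=0$, then $Z=0$ almost surely. Otherwise put $\varsigma^2=600\sigma^2\Delta/h$. Assumption 3.5 gives $\mathbb E e^{x|Z_1(u)|}\le2e^{x^2\varsigma^2/2}$ for all $x>0$.

Consider the intervals $[jh,(j+2)h]$, $j=0,1,\dots$, contained in $[0,|J|-h]$, together with $[|J|-3h,|J|-h]$. There are at most $|J|/h$ of them, and every subinterval of $[0,|J|-h]$ of length $h$ lies in one of them. For each such interval $B$, let $V_B$ be the average of $|Z_1|$ over $B$. Then $\sup|Z|\le2\max_BV_B$.

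Jensen's inequality gives $\mathbb Ee^{xV_B}\le2e^{x^2\varsigma^2/2}$, and hence $P(V_B>y)\le2e^{-y^2/(2\varsigma^2)}$. By a union bound, with probability at least $1-\alpha$,
$$\sup|Z|\le2\varsigma\sqrt{2\log\frac{2|J|}{h\alpha}}\le70\,\sigma\sqrt{\frac\Delta h\log\frac{2|J|}{h\alpha}}.$$
Call this event $E_\alpha$. It does not involve $m$, $\tau$, $r$ or $\mathcal A$.

On $E_\alpha$, (7) gives $\sup|\hat F-F|\le r_\alpha/2$, and so $\sup_{\mathbb T}\|\hat\Gamma-\Gamma\|\le r_\alpha/2$. Since $\Gamma$ is $L$-Lipschitz,
$$d_H(\hat X,M)\le r_\alpha/2+L\max_{t\in\mathbb T}\operatorname{dist}(t,\mathcal A)<r.\qquad∎$$

## D Proofs for Section 6

*Proof of Proposition 6.2.* Under $\mathcal H_0(\epsilon)$, suppose a bar $[x,y)$ has $x\le r$ and $y>x+2r$. Then $\mathrm H_1(X,x)\to\mathrm H_1(X,x+2r)$ is nonzero. By Lemma 2.1 this map factors through $\mathrm H_1(M,x+r)$. That space vanishes by Theorem 4.2, since $x+r\le2r<a_0$. This is a contradiction.

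Under $\mathcal H_1$, let $u=d_H(X,M)<r$. By Lemma 2.1, the composite
$$\mathrm H_1(M,r-u)\to\mathrm H_1(X,r)\to\mathrm H_1(X,3r)\to\mathrm H_1(M,3r+u)$$
is induced by inclusion. It is nonzero by Theorem 4.3, since $3r+u<a_1$. So the middle map is nonzero, and some bar has $x\le r$ and $y>3r$. ∎

*Proof of Theorem 6.3 and Corollary 6.5.* On $E_\alpha$, Theorem 5.1 and Proposition 6.2 show that the decision is correct simultaneously for all parameter values satisfying the stated conditions. This proves both error bounds and the corollary.

For the particular parameters in the theorem, $W=\ell/2$, so $2a_0\le2^{-20}\delta\ell^4<a_1$. Both conditions then follow from $2r_\alpha<a_0$, that is, from $\epsilon>2^{18}\ell^{-3}r_\alpha$. For $\alpha<1/16$, the ratio $r_\alpha/\epsilon_*$ is bounded in terms of $(\delta,L,T,w)$. ∎

*Proof of Theorem 6.4.* Fix $A$ and $\omega_*$ satisfying (3), and let $\Xi_*=2\pi/\omega_*$. All constants below depend only on $(\delta,L,T,w)$ and this fixed choice. We write $\|p\|_{C^3}=\max_{0\le j\le3}\|p^{(j)}\|_\infty$. By (3), there is $\rho_0>0$ such that every function within distance $\rho_0$ of $A\sin(\omega_*t)$ in $C^3(J)$ is regular.

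*Step 1: the period.* Fix an integer $k>2|J|/\Xi_*$. For part (a), choose an integer $n$ such that
$$\Xi=(n+1/k)\Delta\quad\text{satisfies}\quad|\Xi-\Xi_*|\le\Delta.$$
For part (b), take $\Xi=\Xi_*$. Put $\omega=2\pi/\Xi$ and $g(t)=A\sin\omega t$. For $N_0$ large enough we have $\Delta\le1$ and $\Xi_*/2\le\Xi\le T$, and $g$ is within $\rho_0/2$ of $A\sin(\omega_*t)$ in $C^3(J)$.

*Step 2: a non-periodic signal.* For $0\le\gamma\le1$, let $g_\gamma(t)=e^{\gamma t}g(t)$. Then
$$\zeta(t):=\frac{g_\gamma'(t)-\gamma g_\gamma(t)}\omega+\mathrm i\,g_\gamma(t)=Ae^{(\gamma+\mathrm i\omega)t}.$$
In particular, $|\zeta(t)-\zeta(s)|\le(1+2/\omega)\|\Phi_{g_\gamma}(t)-\Phi_{g_\gamma}(s)\|_\infty$.

Let $0\le s<t$ and $\theta=t-s$. Then
$$|\zeta(t)-\zeta(s)|^2=A^2(e^{\gamma t}-e^{\gamma s})^2+4A^2e^{\gamma(s+t)}\sin^2\frac{\omega\theta}2\ \ge\ A^2\gamma^2\theta^2+4A^2\sin^2\frac{\omega\theta}2.$$
Hence there is $c_1>0$ such that
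$$\|\Phi_{g_\gamma}(t)-\Phi_{g_\gamma}(s)\|_\infty\ge\begin{cases}c_1\theta,&\theta\le\Xi/2,\\ c_1\gamma,&\theta\ge\Xi/2.\end{cases}\tag{8}$$

Set $f_0=g_\gamma$ with $\gamma=\epsilon/c_1$. Recall that $\epsilon\le cd\le c$. For $c$ small enough we have $\gamma\le1$, $\epsilon\le c_1d/2$, and
$$\|f_0-g\|_{C^3(J)}\le C_2\epsilon\le\rho_0/2\tag{9}$$
for a constant $C_2$. So $f_0$ is regular, and by (8) it is $(d,\epsilon)$-non-periodic.

*Step 3: periodic signals.* Let $p$ be any $\Xi$-periodic function with $\|p\|_{C^3}\le\rho_1:=\min\{\rho_0,c_1\}/2$. Then $g+p$ is regular. Suppose $\theta=\operatorname{dist}(s-t,\Xi\mathbb Z)\ge d$. By periodicity and (8) with $\gamma=0$,
$$\|\Phi_{g+p}(t)-\Phi_{g+p}(s)\|_\infty\ge(c_1-\rho_1)\theta\ge c_1d/2\ge\epsilon.$$
So $g+p$ is $(\Xi,d,\epsilon)$-periodic. This includes $g$ itself.

*Step 4: proof of (a).* We use Le Cam's two-point method. It suffices to find a null and an alternative for which the two error probabilities of any test sum to more than $2\alpha$. Since $\epsilon\le c\epsilon_*$, one of three cases occurs.

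*Case $\epsilon\le3c\sigma\sqrt{\Delta\log(1/\alpha)}$.* Compare $f_0$ with $g$, taking $e_i=0$. By (9), for small $c$ the Kullback–Leibler divergence satisfies
$$\mathrm{KL}\le\frac{(N+1)C_2^2\epsilon^2}{2\sigma^2}\le9c^2C_2^2|J|\log\frac1\alpha\le\frac12\log\frac1\alpha.$$
The Bretagnolle–Huber inequality [14, Lemma 2.6] implies that the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. This is at least $\sqrt\alpha/2$, which exceeds $2\alpha$ because $\alpha<1/16$.

*Case $\epsilon\le3c\eta$.* Under $f_0$, take $e_i=g(s_i)-f_0(s_i)$. By (9) this is allowed when $3cC_2\le1$. The data then have the same law as under $g$ with $e_i=0$, so the error probabilities sum to one.

*Case $\epsilon\le3c\Delta^3$.* The points $s_i+j\Xi$, for $0\le i\le N$ and $j\in\mathbb Z$, belong to $(\Delta/k)\mathbb Z$. They are all distinct. Indeed, $s_i-s_{i'}=j\Xi$ forces $j(n+1/k)\in\mathbb Z$, so $k$ divides $j$. But $|j|\le|J|/\Xi<k$, so $j=0$.

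Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$, and set
$$p(t)=\sum_{i=0}^N\sum_{j\in\mathbb Z}\big(f_0(s_i)-g(s_i)\big)\,\chi\Big(\frac{k(t-s_i-j\Xi)}{\Delta}\Big).$$
This function is $\Xi$-periodic, and its summands have disjoint supports. By (9), $\|p\|_{C^3}\le C_3\epsilon\Delta^{-3}\le3cC_3\le\rho_1$ for small $c$. By Step 3, $g+p$ is an allowed alternative. It agrees with $f_0$ at every $s_i$, so the error probabilities again sum to one.

*Step 5: proof of (b).* Let $\Gamma$ be the embedding of $f_0$, and take $c\le\kappa$. By Lemma 3.3 and Proposition 4.1, $\Gamma$ is a homeomorphism from $\mathbb T$ onto $M$. By (9) and the periodicity of $g$,
$$\|\Gamma(\Xi)-\Gamma(0)\|\le\beta:=2C_2\epsilon.$$
Suppose $\operatorname{reach}(M)>\beta$. Project the segment from $\Gamma(0)$ to $\Gamma(\Xi)$ onto $M$. By Theorem 2.2, this gives a continuous path in $M$ that joins these points and stays within $2\beta$ of $\Gamma(0)$.

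Claim A.1(a), applied to $g$, gives $\Xi\ge2\ell$. The path must therefore pass through $\Gamma(\ell/12)$. Proposition 4.1(a) then yields $v\ell/12\le2\beta\le4C_2c$, which is false for small $c$. Hence $\operatorname{reach}(M)\le2C_2\epsilon$. ∎

*Proof of Corollary 6.6.* Decreasing $\delta$ preserves regularity, so we may assume $\ell<w$. We have $W=\lfloor wk\rfloor/k\le w$, $W\to w$, and $h,\tau,r\to0$. For small $\Delta$, the parameters are therefore admissible and $\mathcal A$ is fine enough for Algorithm 1. With $\alpha=1/k$,
$$r_\alpha=O\big(\sqrt{\Delta k\log k}\big)=o(r).$$
If $\Phi_f$ is injective, compactness shows that $f$ is $(\ell,\epsilon)$-non-periodic for some $\epsilon\in(0,\kappa]$. By Lemma 3.3, $f\in\mathcal H_0(\epsilon)$. If $f$ has a period $\Xi\le T$, then $f\in\mathcal H_1$. In either case, Theorem 6.3 bounds the error probability by $1/k$ for all small $\Delta$. ∎

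*Proof of Corollary 6.7.* Divide $\mathbb T$ into $\lfloor LT/r\rfloor+1\le2LT/r$ equal cells. Their length lies in $[r/(2L),r/L)$. If every cell contains some $t_j$, then $d_H(X,M)<r$, and the decision is correct by Proposition 6.2. A given cell is empty with probability at most $\exp(-nq_{\min}r/(2L))$. A union bound finishes the proof. ∎
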